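\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand\Var{\mathrm{Var}}
\newcommand\IMSE{\mathrm{IMSE}}
\newcommand\E{\mathbb E}
\newcommand\ii{\mathrm i}
\title{Chronological sampling designs and the exact price of an unknown autocovariance in regression with correlated errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:} In kernel regression with repeated measurements, the optimal sampling design depends on the jump function of the error autocovariance. We determine how much is lost when this function is unknown, the number of measurements is fixed, and they must be taken in chronological order. A small pilot group runs ahead of the other units by a fraction $\delta$ of the observation period. The criterion is the integrated mean squared distance to the kernel estimator based on continuous observation, which is the design-dependent term in the error of the trapezoidal estimator. Over all errors satisfying the Sacks--Ylvisaker conditions and having bounded fourth moments, the asymptotic minimax ratio to the optimal design is exactly $\lceil 1/\delta\rceil^2$. If the optimal error is known within a factor $\kappa$, we obtain a closed formula for every $\delta$ and $\kappa$, equal to $(1+\log\kappa/(3\sqrt3))^2$ at $\delta=0$. Both results follow from a necessary and sufficient condition for an error bound to be attainable. The lower bounds cover all estimators and all randomized sequential designs that respect the chronology. They are attained by a randomly shifted trapezoidal estimator.

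\section{Introduction}
Growth curves and concentration curves are commonly described by the model
\begin{equation}\label{model}
Y_j(t)=g(t)+\varepsilon_j(t),\qquad t\in[0,1],\quad j=1,\dots,m,
\end{equation}
in which the $\varepsilon_j$ are independent copies of a centered process $\varepsilon$ and each unit is measured about $n$ times. Kernel estimation of $g$ was studied by Hart and Wehrly \cite{HW} for stationary errors, and by Benhenni and Rachdi \cite{BR} for nonstationary ones.

The choice of the sampling times was taken up by Benelmadani, Benhenni and Louhichi \cite{BBL}, in the line of Sacks and Ylvisaker \cite{SY} and Benhenni and Cambanis \cite{BC}. They discretized the continuous kernel estimator by the trapezoidal rule at the quantiles of a density $f$. They found that $f$ enters the expansion of the integrated mean squared error (IMSE) through the term
\begin{equation}\label{term}
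\frac{V}{12mn^2h}\,\Psi_\alpha(f),\qquad \Psi_\alpha(f)=\int_0^1\frac{\alpha(t)w(t)}{f^2(t)}\,dt.
\end{equation}
Here $h$ is the bandwidth, $V$ is a constant of the kernel, $w$ is the weight in the IMSE, and $\alpha$ is the jump of the derivative of the autocovariance across the diagonal. The best density is $f^*\propto(\alpha w)^{1/3}$, for which
\[
\Psi_\alpha(f^*)=A(\alpha)^3,\qquad A(\alpha)=\int_0^1\{\alpha(t)w(t)\}^{1/3}dt.
\]

In practice $\alpha$ is unknown. Two answers are offered in \cite{BBL}. The first is a minimax theorem for $f^*$, modeled on Biedermann and Dette \cite{BD}; Remark \ref{remminimax} explains why it does not protect against misspecification. The second is to estimate $\alpha$ from an earlier experiment and to plug the estimate into $f^*$, which performs well in their simulations. The closest theoretical result is that of M\"uller-Gronbach and Ritter \cite{MGR}. For the integration and reconstruction of a Gaussian process of unknown local smoothness, they proved that two-stage designs are asymptotically optimal and that nonadaptive designs are not. Unknown variances can likewise be learned at no first order cost in adaptive Neyman allocation, see Zhao \cite{Zhao}.

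These methods inspect the whole domain before spending most of the budget. In a cohort study this means completing one study before starting another, since a measurement that was not taken at a given age cannot be taken later. Designs that do move forward in time are known for the discretization of stochastic equations and integrals, see Hofmann et al.\ \cite{HMR} and Fukasawa \cite{Fuk}. There, a tolerance is fixed and the number of points adjusts to the process. With a fixed budget one also needs the normalizing constant $A(\alpha)$ of $f^*$, and it depends on the future.

In this paper we compute the resulting loss. We let a small pilot group enter the study $\delta$ units of time before the other units, so that $\delta=1$ is the situation of the plug-in design and $\delta=0$ is that of a single cohort. We measure the error by the integrated mean squared distance to the continuous kernel estimator, of which \eqref{term} is the leading term. Under the assumptions of Section 2, the smallest worst-case ratio to the error of $f^*$ is asymptotically
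\[
k^2,\qquad k=\lceil1/\delta\rceil .
\]
Thus a complete pilot study costs nothing, whereas any shorter head start costs a factor of at least $4$. If $A(\alpha)^3$ is known within a factor $\kappa$, the ratio for $0<\delta<1$ becomes
\[
\Big(1+\frac{(k-1)(q-1)}{\sqrt{q^2+q+1}}\Big)^2,\qquad q=\kappa^{1/(3k-3)},
\]
and its limit as $k\to\infty$ is the ratio for $\delta=0$. If $\alpha$ itself is known pointwise within a large factor $\kappa$, the ratio is equivalent to $(\log\kappa)^2/27$ for a single cohort, against $4\kappa^{2/3}/27$ for the best design fixed in advance.

The allocation argument borrows from the theory of online algorithms. Spending just enough to meet the target if nothing more were to happen is the threat-based principle of El-Yaniv et al.\ \cite{EFKT} for one-way trading. Lin et al.\ \cite{Lin} extended it to concave revenues with bounded marginal prices, and their optimality proof uses truncated inputs and a summation by parts, as ours does. A related budget problem, with an unknown number of sampling occasions, is treated by Liu et al.\ \cite{Liu}. These results do not cover the cost $\Psi_\alpha$, and the inputs there are observed without error. As far as we know, neither lower bounds nor optimal designs were available for the present problem.

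Section 2 describes the designs, the estimator and the assumptions. The results are stated in Section 3 and evaluated numerically in Section 4. Section 5 contains the proofs, and one auxiliary lemma is left to the Appendix.

\section{Model and estimator}
\subsection{Chronological designs and residual error}
Fix $\delta\in[0,1]$ and put $k=\lceil1/\delta\rceil$, with $k=\infty$ if $\delta=0$. In Model \eqref{model} we call $t$ the age. The units $j\le p$ form the pilot group and reach age $t$ at date $t-\delta$. The units $j>p$ form the main group and reach it at date $t$.

\begin{definition}
A chronological design makes at most $mn$ measurements $Y_{j_1}(t_1),Y_{j_2}(t_2),\dots$ at nondecreasing dates. Each pair $(j_i,t_i)$, and the decision to stop, is a measurable function of the previous results and of an independent randomization. A procedure $P$ consists, for every $n$, of such a design and of an estimator $\hat g_n$ that is a measurable function of all the results and of the randomization.
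\end{definition}

Different units may have different sampling times and different numbers of them. For a kernel $K$ and a bandwidth $h$, let $\varphi_{x,h}(t)=h^{-1}K((x-t)/h)$ and $V=\int K^2$. The estimator based on continuous observation is
\[
\hat g_{[0,1]}(x)=\int_0^1\varphi_{x,h}(t)\overline Y(t)\,dt,\qquad \overline Y=\frac1m\sum_{j=1}^mY_j.
\]
To leave boundary effects aside we put $\IMSE(\hat g)=\int_h^{1-h}\E(\hat g(x)-g(x))^2w(x)dx$. The residual error of $P$ and its asymptotic constant are
\[
D_n=\int_h^{1-h}\E\big(\hat g_n(x)-\hat g_{[0,1]}(x)\big)^2w(x)\,dx,\qquad
e(P;g,\varepsilon)=\limsup_{n\to\infty}\frac{12mn^2h}{V}D_n .
\]

Our upper bounds use the estimator of \cite{BBL} with a randomly shifted grid, a standard device in numerical integration \cite{CP}.

\begin{definition}
Let $f$ be positive and continuous with $\int_0^1f\le1$, let $F(t)=\int_0^tf$, and let $U$ be uniform on $(0,1)$ and independent of the curves. The design points are $t_i=F^{-1}((i-U)/n)$, for the at most $n$ integers $i$ such that $0<i-U<nF(1)$. The shifted trapezoidal rule applied to a curve $Z$ is
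\[
T_{n,f}Z(x)=\frac1n\sum_i\Big(\frac{\varphi_{x,h}}{f}Z\Big)(t_i),\qquad h\le x\le1-h.
\]
\end{definition}

\subsection{Assumptions}
The following conditions are in force throughout.
\begin{itemize}
\item[(A)] The autocovariance $R$ of $\varepsilon$ is continuous on $[0,1]^2$ and has bounded continuous partial derivatives up to order two off the diagonal. The jump function $\alpha(t)=R^{(0,1)}(t,t^-)-R^{(0,1)}(t,t^+)$ is not identically zero.
\item[(B)] The process $\varepsilon$ is jointly measurable and $\sup_t\E\,\varepsilon(t)^4<\infty$.
\item[(C)] The function $g$ has a Lipschitz second derivative. The weight $w$ is continuous and positive on $[0,1]$. The kernel $K\in C^1(\mathbb R)$ has integral one, vanishes outside $[-1,1]$, and has a Lipschitz second derivative on $[-1,1]$.
\item[(D)] The numbers $m,p,h$ are given functions of $n$ such that $p\to\infty$, $p/m\to0$, $m=O(n)$, $h\to0$ and $nh^2\to\infty$.
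\end{itemize}
Assumption (A) is the form of the Sacks--Ylvisaker conditions used in \cite{BBL}, and the last three conditions in (D) follow from those of their optimal design result. By Lemma \ref{lemSY} in the Appendix, $\alpha$ is nonnegative and Lipschitz.

\begin{example}
The Ornstein--Uhlenbeck process and the compensated Poisson process satisfy (A) and (B). So does
\[
W^\alpha(t)=W\Big(\int_0^t\alpha(s)\,ds\Big),
\]
where $W$ is a Wiener process and $\alpha\in C^\infty([0,1])$ is nonnegative and not identically zero. Its jump function is $\alpha$. Our lower bounds use only the processes $W^\alpha$.
\end{example}

\section{Asymptotic results}
The first two propositions relate the residual error to the IMSE and to \eqref{term}.

\begin{proposition}\label{pyth}
We have $\IMSE(\hat g_n)=\IMSE(\hat g_{[0,1]})+D_n$ if one of the following conditions holds for all $x\in[h,1-h]$:
\begin{enumerate}
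\item $\E(\hat g_n(x)\mid Y_1,\dots,Y_m)=\hat g_{[0,1]}(x)$;
\item $\varepsilon=W^\alpha$, and $\hat g_n(x)$ has the same bias as $\hat g_{[0,1]}(x)$ for every $g$ satisfying (C).
\end{enumerate}
\end{proposition}

\begin{proposition}\label{trap}
Let $f\in C^3([0,1])$ be positive with $\int_0^1f\le1$, and let $M$ bound $1/f$, $f$, $|f'|$, $|f''|$ and $|f'''|$. Let $Z$ be the average of $m'\le m$ of the curves $Y_j$. Then $\E(T_{n,f}Z(x)\mid Z)=\int\varphi_{x,h}Z$ and, for large $n$,
\[
\bigg|\frac{12m'n^2h}{V}\int_h^{1-h}\E\Big(T_{n,f}Z(x)-\int\varphi_{x,h}Z\Big)^2w(x)\,dx-\Psi_\alpha(f)\bigg|\le CM^c\eta_n .
\]
Here $\eta_n=h+n^{-1/4}$, $c$ is an absolute constant, and $C$ does not depend on $n$, $m'$ or $f$.
\end{proposition}

No estimator makes better use of the measurements taken in a given range of ages. For $B\subset[0,1]$, let $A(\alpha;B)=\int_B(\alpha w)^{1/3}$. Let $N_n(B)$ be the number of measurements of the main group at ages in $B$, and put $\beta_n(B)=\E N_n(B)/(mn)$.

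\begin{proposition}\label{local}
Let $\varepsilon=W^\alpha$, and let $B_1,\dots,B_r$ be disjoint finite unions of intervals with $A(\alpha;B_i)>0$. For any $P$ and $g$, if $\beta_n(B_i)\to\beta_i$ for all $i$ along a subsequence, then
\[
e(P;g,W^\alpha)\ge\sum_{i=1}^r\frac{A(\alpha;B_i)^3}{\beta_i^2},
\]
the sum being infinite if some $\beta_i$ is zero. In particular $e(P;g,W^\alpha)\ge A(\alpha)^3$.
\end{proposition}

The chronology enters through the next inequality, which concerns jump functions that cannot be distinguished early enough.

\begin{proposition}\label{chron}
Let $B_1,\dots,B_r$ be disjoint intervals in $[0,1]$, ordered from left to right, with right endpoints $v_i$. Let $\alpha^{(1)},\dots,\alpha^{(r)}$ be nonnegative $C^\infty$ functions such that $\alpha^{(i)}=\alpha^{(r)}$ on $[0,1]\cap[0,v_i+\delta]$ and $\Delta_i=A(\alpha^{(r)};B_i)>0$. Let $0=H_0<H_1<\dots<H_r$ be such that the slopes $s_i=(H_i-H_{i-1})/\Delta_i$ are nondecreasing. If, for some $P$ and $g$, we have $e(P;g,W^{\alpha^{(i)}})\le H_i$ for all $i$, then
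\[
\sum_{i=1}^r\frac{\Delta_i}{\sqrt{s_i}}\le1 .
\]
\end{proposition}

We say that a function $H$ is \emph{attainable} if there is one procedure $P$ such that
\[
e(P;g,\varepsilon)\le H(A(\alpha))
\]
for all $g$ and $\varepsilon$ satisfying (A)--(C) with $A(\alpha)$ in the domain of $H$. For a strictly increasing function $G$ with $G(0)=0$, put
\begin{equation}\label{Lk}
L_k(G)=\sup\sum_{i=1}^r\frac{(x_i-x_{i-1})^{3/2}}{\{G(x_i)-G(x_{i-1})\}^{1/2}},
\end{equation}
where the supremum is over all finite $r\le k$ and all chains $0=x_0<x_1<\dots<x_r$ in the domain of $G$.

\begin{theorem}[Attainable error bounds]\label{main}
\
\begin{enumerate}
\item Let $G$ be convex on $[0,b]$ or on $[0,\infty)$, with $G(0)=0$ and $G>0$ elsewhere. Then $G$ is attainable if and only if $L_k(G)\le1$.
\item Let $H$ be continuous and positive on $[a,b]$, where $0<a\le b$. Let $G$ be the greatest convex function on $[0,b]$ such that $G(0)=0$ and $G\le H$ on $[a,b]$. Then $H$ is attainable if and only if $L_k(G)\le1$.
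\end{enumerate}
When $L_k(G)\le1$, the bound is attained with one shifted trapezoidal rule for each group and at most $n$ measurements on each unit. This estimator satisfies the first condition of Proposition \ref{pyth}.
\end{theorem}

For $\delta=0$, the design constructed in the proof is a discretized plug-in version of
\[
f(t)=\frac{\{\alpha(t)w(t)\}^{1/3}}{\sqrt{G'(A(\alpha;[0,t]))}} .
\]
It has the numerator of $f^*$, and a denominator that depends only on the past.

For a class $\mathcal C$ of jump functions we now consider the standardized minimax criterion, in the sense of Dette \cite{Dette},
\[
\rho_\delta(\mathcal C)=\inf_P\ \sup_{g,\,\varepsilon\,:\ \alpha\in\mathcal C}\ \frac{e(P;g,\varepsilon)}{A(\alpha)^3}.
\]

\begin{theorem}[Exact minimax ratio]\label{ratio}
Let $a>0$, $\kappa\ge1$ and $\mathcal A_\kappa=\{\alpha:a^3\le A(\alpha)^3\le\kappa a^3\}$. Then $\rho_1(\mathcal A_\kappa)=1$,
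\[
\rho_\delta(\mathcal A_\kappa)=\Big(1+\frac{(k-1)(q-1)}{\sqrt{q^2+q+1}}\Big)^2\quad\text{with }q=\kappa^{1/(3k-3)},\qquad 0<\delta<1,
\]
and
\[
\rho_0(\mathcal A_\kappa)=\Big(1+\frac{\log\kappa}{3\sqrt3}\Big)^2 .
\]
For the class of all jump functions, $\rho_\delta=\lceil1/\delta\rceil^2$ if $\delta>0$, and $\rho_0=\infty$. Each finite value is attained.
\end{theorem}

For a single cohort with no upper bound on $A(\alpha)$, the ratio is therefore unbounded. Its possible growth is decided by an integral test.

\begin{corollary}[Integral test]\label{test}
Let $\delta=0$ and let $\ell$ be positive and nondecreasing on $[1,\infty)$. Some constant multiple of $x^3\ell(x)^2$ is attainable on $[1,\infty)$ if and only if $\int_1^\infty dx/(x\ell(x))<\infty$.
\end{corollary}

The loss is not due to jump functions that vanish. It has the same asymptotic size in a band around a positive nominal function, where it can be compared with the loss of nonadaptive designs.

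\begin{corollary}[Misspecified jump function]\label{band}
Let $\alpha_0\in C^\infty([0,1])$ be positive, let $\kappa=\tau^3>1$, and let $\mathcal B_\kappa=\{\alpha:\alpha_0\le\alpha\le\kappa\alpha_0\}$.
\begin{enumerate}
\item For $\delta=0$,
\[
-\frac1{20}\le\sqrt{\rho_0(\mathcal B_\kappa)}-\frac{\log\kappa}{3\sqrt3}\le1 .
\]
\item For $\delta>0$, $\rho_\delta(\mathcal B_\kappa)\to\lceil1/\delta\rceil^2$ as $\kappa\to\infty$.
\item If the infimum is restricted to designs, possibly random, that do not depend on the data, its value is
\[
\frac4{27}\,\frac{(\tau^2+\tau+1)^3}{(\tau^2+\tau)^2}.
\]
\end{enumerate}
\end{corollary}
The last expression is the classical generalized Kantorovich constant for the cube. It is included for comparison.

\begin{remark}\label{remminimax}
Theorem 2 of \cite{BBL} states that $f^*$ minimizes the maximum of $\int\alpha w/f^2$ over the continuous pairs $(\alpha,w)$ with $\int\alpha<\epsilon_1$ and $(\int\sqrt w)^2<\epsilon_2$. This maximum is infinite for every density $f$. Indeed, for every integer $N$ some interval $I$ of length $1/N$ has $\int_If\le1/N$, and hence $\int_If^{-2}\ge1/N$. The class contains a pair with both $\alpha$ and $w$ of order $N$ on $I$, which gives a value of order at least $N$. The proof in \cite{BBL} evaluates $f^*$ at the pair from which it was built. What it establishes is $\sup_{\alpha,w}\inf_f\int\alpha w/f^2=\epsilon_1\epsilon_2$, a statement in which the designer knows $\alpha$.
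\end{remark}

\begin{remark}
The lower bounds on $D_n$ hold for all estimators. By Proposition \ref{pyth} they are lower bounds on the excess IMSE of estimators having the bias of $\hat g_{[0,1]}$. We make no claim on the IMSE of estimators with another bias. The limit in $e(P;g,\varepsilon)$ is taken for fixed $g$ and $\varepsilon$, as in \cite{BBL}.
\end{remark}

\section{Numerical illustration}
Table \ref{tab} evaluates the formulas of Theorem \ref{ratio}. When the prior uncertainty is moderate, an incomplete pilot study is of little use in the worst case. For $\kappa=8$, a head start of $99\%$ of the period only lowers the ratio from $1.96$ to $1.90$. The head start matters more as $\kappa$ grows.

\begin{table}[ht]
\caption{The minimax ratio $\rho_\delta(\mathcal A_\kappa)$.}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $\delta=1$ & $\frac12\le\delta<1$ & $\frac13\le\delta<\frac12$ & $\frac15\le\delta<\frac14$ & $\delta=0$\\
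\hline
$\kappa=8$ & 1 & 1.90 & 1.94 & 1.96 & 1.96\\
$\kappa=10^3$ & 1 & 3.44 & 4.62 & 5.19 & 5.43\\
$\kappa=10^6$ & 1 & 3.94 & 7.34 & 10.88 & 13.39\\
no restriction & 1 & 4 & 9 & 25 & $\infty$\\
\hline
\end{tabular}
\end{center}
\end{table}

On the band $\mathcal B_\kappa$, the nonadaptive ratios for these three values of $\kappa$ are $1.41$, $16.7$ and $1497$. The entries of the table are upper bounds for $\rho_\delta(\mathcal B_\kappa)$. They are sharp as $\kappa\to\infty$, but not for $\kappa=8$ and $\delta<1$. We do not determine $\rho_\delta(\mathcal B_\kappa)$ exactly for finite $\kappa$.

\section{Proofs}
We write $\varphi$ for $\varphi_{x,h}$ when $x$ is fixed.

\subsection{Proof of Proposition \ref{pyth}.}
Fix $x$, and put $X=\hat g_n(x)-\hat g_{[0,1]}(x)$ and $\xi=\hat g_{[0,1]}(x)-\E\hat g_{[0,1]}(x)$. If $\E X^2=\infty$, the mean squared error of $\hat g_n(x)$ is infinite too. Otherwise, since $\E X=0$, it is enough to show that $\E X\xi=0$. Under the first condition this follows by conditioning on the curves.

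Under the second condition, let $u(t)=\int R(t,s)\varphi(s)ds$. Since $u'(t)=\alpha(t)\int_t^1\varphi$, the function $g+\theta u$ satisfies (C) for every real $\theta$. By the Cameron--Martin formula, the law of the curves under $g+\theta u$ has density $\exp(\theta m\xi-\theta^2m^2\Var(\xi)/2)$ with respect to their law under $g$. Hence $\E(Xe^{\theta m\xi})=0$ for all $\theta$. As $X$ is square integrable and $\xi$ is Gaussian, we may differentiate at $\theta=0$. $\Box$

\subsection{Proof of Proposition \ref{trap}.}
In this proof the constants implied by $O(\cdot)$ are of the form $CM^c$, uniformly in $x\in[h,1-h]$. Regard $T_{n,f}Z(x)$ as a function of $U$. The substitution $F(t)=(i-U)/n$ shows that its Fourier coefficient of order $\nu$ is $\int_0^1\varphi Ze^{2\pi\ii\nu nF}$. The case $\nu=0$ is the first assertion. With $\lambda=2\pi\nu n$, Parseval's identity gives
\begin{equation}\label{pars}
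\E\Big(T_{n,f}Z(x)-\int\varphi Z\Big)^2=\sum_{\nu\ne0}\bigg\{\Big|\int\varphi ge^{\ii\lambda F}\Big|^2+\frac1{m'}\E\Big|\int\varphi\varepsilon e^{\ii\lambda F}\Big|^2\bigg\}.
\end{equation}
The terms $\nu$ and $-\nu$ are equal, so we take $\lambda>0$.

We first treat the terms containing $g$. Let $\mathcal Du=(u/f)'$. The functions $\varphi g$ and $\mathcal D(\varphi g)$ vanish at $x\pm h$. On $[x-h,x+h]$, the function $\mathcal D^2(\varphi g)/f$ is $O(h^{-3})$ and has Lipschitz constant $O(h^{-4})$. Three integrations by parts give $\int\varphi ge^{\ii\lambda F}=O((\lambda h)^{-3})$. After multiplication by $m'n^2h$, these terms contribute $O(m/(n^4h^5))$ to \eqref{pars}, which is $O(n^{-1/2})$ by (D).

For the other terms put $u_1=\varphi/f$, $u_2=u_1'/f$ and
\[
v=\Big(\frac{u_1}{\ii\lambda}+\frac{u_2}{\lambda^2}\Big)e^{\ii\lambda F},\qquad\text{so that}\qquad
\varphi e^{\ii\lambda F}=v'-\frac{u_2'}{\lambda^2}e^{\ii\lambda F}.
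\]
The function $v$ is Lipschitz, vanishes at $0$ and $1$, and satisfies $|v|^2=u_1^2/\lambda^2+u_2^2/\lambda^4$ and $\int|v|=O(1/\lambda)$. Lemma \ref{lemSY} gives
\[
\E\Big|\int v'\varepsilon\Big|^2=\frac1{\lambda^2}\int\frac{\alpha\varphi^2}{f^2}+O\Big(\frac1{\lambda^4h^3}+\frac1{\lambda^2}\Big),
\]
which is $O(\lambda^{-2}h^{-1})$. Since $\int|u_2'|=O(h^{-2})$, the random variable $\lambda^{-2}\int u_2'e^{\ii\lambda F}\varepsilon$ has $L^2$ norm $O((\lambda h)^{-2})$. Using $\lambda\ge n$ and $h\ge n^{-1/2}$ we obtain
\[
\lambda^2h\,\E\Big|\int\varphi\varepsilon e^{\ii\lambda F}\Big|^2
=h\int\frac{\alpha\varphi^2}{f^2}+O\Big(h+\frac1{\lambda h^{3/2}}+\frac1{\lambda^2h^3}\Big)
=V\frac{\alpha(x)}{f^2(x)}+O(\eta_n),
\]
because $\alpha/f^2$ is Lipschitz. It remains to use $\sum_{\nu\neq0}(2\pi\nu n)^{-2}=1/(12n^2)$ and to integrate against $w$. $\Box$

\subsection{Proof of Proposition \ref{local}.}
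Fix a finite family of disjoint compact intervals $E$, each contained in one of the sets $B_i\cap(0,1)\cap\{\alpha>0\}$. Let $\mathcal G_n$ be a deterministic grid containing $0$, $1$ and the endpoints of these intervals, with mesh at most $\sqrt{h/n}=o(h)$ and with $O(\sqrt{n/h})=o(n)$ points. After the design has stopped, reveal every curve on $\mathcal G_n$. Let $\mathcal F$ be generated by the randomization and by all the values now known. For each unit, the known ages cut $[0,1]$ into cells.

The conditional law of a Gaussian process, given finitely many adaptively chosen values, is the same as if the realized points had been fixed in advance (see \cite{TWW}). This follows by induction, since each new point is a function of what is already known. Given $\mathcal F$, the curves are therefore equal to their conditional means plus independent Gaussian bridges, one for each cell of each unit. On a cell $[u,v]$ the bridge has covariance
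\[
\Gamma(s,t)=\frac{\int_u^s\alpha\ \int_t^v\alpha}{\int_u^v\alpha},\qquad u\le s\le t\le v,
\]
with $\Gamma=0$ if the denominator vanishes. Since $\hat g_n$ is $\mathcal F$-measurable,
\begin{equation}\label{cond}
D_n\ge\int_h^{1-h}\E\,\Var(\hat g_{[0,1]}(x)\mid\mathcal F)\,w(x)dx=\frac1{m^2}\E\sum_{\text{cells}}\int_u^v\!\!\int_u^vQ(s,t)\Gamma(s,t)\,ds\,dt,
\end{equation}
where $Q(s,t)=\int_h^{1-h}\varphi_{x,h}(s)\varphi_{x,h}(t)w(x)dx$. Every term of the sum is an integrated variance, hence nonnegative. We keep only the cells of the main group that lie in one of the intervals $E$.

On these cells $|s-t|=o(h)$, so $hQ(s,t)-Vw(s)\to0$ uniformly. The Brownian bridge covariance on a cell of length $d$ has double integral $d^3/12$. A cell in $E$ thus contributes at least
\[
\frac{V-o(1)}{12h}\,\mu_Ed^3,\qquad \mu_E=\frac{(\min_Ew)(\min_E\alpha)^2}{\max_E\alpha},
\]
where the $o(1)$ is deterministic. The cells kept in $E$ have total length $(m-p)|E|$, and there are at most $N_n(E)+m\,\mathrm{Card}\,\mathcal G_n$ of them. H\"older's inequality, applied to the sum and the expectation together, gives
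\[
\E\sum_{\text{cells in }E}d^3\ge\frac{(m-p)^3|E|^3}{m^2n^2(\beta_n(E)+o(1))^2}.
\]
We insert this in \eqref{cond} and apply H\"older's inequality again within each $B_i$:
\[
\frac{12mn^2h}VD_n\ge(1-o(1))\sum_{i=1}^r\frac{\big(\sum_{E\subset B_i}\mu_E^{1/3}|E|\big)^3}{(\beta_n(B_i)+o(1))^2}.
\]
Let $n\to\infty$ along the subsequence. By continuity of $\alpha$ and $w$, the family can be chosen so that each $\sum_{E\subset B_i}\mu_E^{1/3}|E|$ is arbitrarily close to $A(\alpha;B_i)$. The last assertion is the case $B_1=[0,1]$, since $\beta_n\le1$. $\Box$

\subsection{Proof of Proposition \ref{chron}.}
Construct the $r$ models from the same Wiener processes and the same randomization. Under $\alpha^{(i)}$ and $\alpha^{(r)}$ the curves agree up to age $v_i+\delta$, so any measurement dated at most $v_i$ has the same result in both models. By induction, the two runs of the design coincide until it stops or selects a date later than $v_i$. Dates are nondecreasing, so $N_n(B_1),\dots,N_n(B_i)$ are the same in the two models.

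Choose a subsequence along which $\beta_n(B_j)\to\beta_j$ for all $j$ under $\alpha^{(r)}$. Then $\sum\beta_j\le1$. Proposition \ref{local}, applied to $\alpha^{(i)}$ and $B_1,\dots,B_i$, shows that the $\beta_j$ are positive and that the numbers $c_j=\Delta_j^3/\beta_j^2$ satisfy
\[
\sum_{j\le i}(c_j-s_j\Delta_j)=\sum_{j\le i}c_j-H_i\le0,\qquad i=1,\dots,r.
\]
The convex function $c\mapsto\Delta_j^{3/2}c^{-1/2}$ lies above its tangent at $s_j\Delta_j$. Hence
\[
1\ge\sum_j\beta_j\ge\sum_j\frac{\Delta_j}{\sqrt{s_j}}-\frac12\sum_js_j^{-3/2}(c_j-s_j\Delta_j).
\]
The weights $s_j^{-3/2}$ are positive and nonincreasing, so summation by parts shows that the last sum is nonpositive. $\Box$

\subsection{Proof of Theorem \ref{main}.}
The first two steps prove that the condition is necessary, and the last three that it is sufficient. In both parts $G$ is strictly increasing; in part 2, note that $G(x)\ge x\min H/b$.

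\medskip\noindent\textbf{First step: the least favorable processes.}
Let $0=x_0<\dots<x_r$ with $r\le k$. Since $(r-1)\delta<1$, there are intervals $B_1,\dots,B_r$ of positive length in $(0,1)$, ordered from left to right and separated by gaps longer than $\delta$. Choose nonnegative $C^\infty$ functions $\zeta_i$, supported in $B_i$, with $A(\zeta_i)=x_i-x_{i-1}$, and put
\begin{equation}\label{family}
\alpha^{(i)}=\zeta_1+\dots+\zeta_i .
\end{equation}
Then $A(\alpha^{(i)})=x_i$, and the family is as in Proposition \ref{chron} with $\Delta_i=x_i-x_{i-1}$. The numbers $H_i=G(x_i)$ have nondecreasing slopes. If $G$ is attainable, the sum in \eqref{Lk} is therefore at most $1$. The same holds in part 2 if $H$ is attainable and the chain lies in
\[
\mathcal Z=\{0\}\cup\{x\in[a,b]:G(x)=H(x)\}.
\]

\medskip\noindent\textbf{Second step: chains in $\mathcal Z$ suffice.}
In part 2, the graph of $G$ is the lower boundary of the convex hull of the origin and the graph of $H$. Thus $\mathcal Z$ is closed and contains $0$ and $b$, and $G$ is affine on the closure of each component $(y,z)$ of $[0,b]\setminus\mathcal Z$.

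Allow ties in a chain, a tie contributing $0$ to \eqref{Lk}. Let $x_i,\dots,x_j$ be the points of the chain in one component, and let them vary over the simplex $y\le x_i\le\dots\le x_j\le z$. The function $(u,v)\mapsto u^{3/2}v^{-1/2}$ is convex and positively homogeneous, so the sum in \eqref{Lk} is convex on this simplex. It is maximal at a vertex, where each point is $y$ or $z$. Treating the components in turn and then removing ties, we obtain a chain in $\mathcal Z$ with no more points and with a sum at least as large. This proves necessity.

\medskip\noindent\textbf{Third step: construction of the design.}
Assume that $L_k(G)\le1$. It is enough to attain $G$, and to define the procedure for large $n$. Choose integers $J=J_n\to\infty$ with $J\le\min\{\log p,\log(1/\eta_n)\}$, divisible by $k$ if $k<\infty$. Let $I_l=[(l-1)/J,l/J)$ for $l\ge0$.

The pilot units are measured at the points of $T_{\lfloor n/2\rfloor,1}$ and at $0,1/J,\dots,1$, which makes at most $n$ points. Put
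\[
\hat\alpha_l=\frac Jp\sum_{j=1}^p\Big(Y_j\big(\tfrac lJ\big)-Y_j\big(\tfrac{l-1}J\big)\Big)^2,\quad l=1,\dots,J,\qquad\hat\alpha_0=J.
\]
If $\delta>0$, let $\tilde\alpha_l=\hat\alpha_l$, and divide $\{1,\dots,J\}$ into $k$ consecutive blocks of equal size. If $\delta=0$, let $\tilde\alpha_l=\hat\alpha_{l-1}$, and let each index be a block. In both cases, all the $\tilde\alpha_l$ of a block are known when the main group enters its first interval. For $\delta>0$ this is because a block spans a length $1/k\le\delta$.

Let $w_l$ be the supremum of $w$ on $(I_l\cup I_{l+1})\cap[0,1]$, let $\omega$ be the modulus of continuity of $w$, and put
\[
\gamma=\{J^{-1/2}+\omega(2/J)\}^{1/4},\qquad y_l=\frac{\{(\tilde\alpha_l+J^{-1/2})w_l\}^{1/3}}{(1+\gamma)J}.
\]
Let $S_i$ be the sum of the $y_l$ over the first $i$ blocks, with $S_0=0$. For $l$ in block $i$, put
\[
z_l=y_l\Big(\frac{S_i-S_{i-1}}{G(S_i)-G(S_{i-1})}\Big)^{1/2}
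\]
if $S_i$ is in the domain of $G$, and $z_l=0$ otherwise. There are at most $k$ blocks. Therefore, whatever the data,
\begin{equation}\label{budget}
\sum_{l=1}^Jz_l\le L_k(G)\le1 .
\end{equation}
If $S=\sum_ly_l$ is in the domain of $G$, a telescoping sum also gives
\begin{equation}\label{tele}
\sum_{l=1}^J\frac{y_l^3}{z_l^2}=G(S).
\end{equation}

Let $\sigma$ equal $1$ on $I_0$ and $Jz_l$ on $I_l$ for $1\le l\le J$. With a fixed $C^\infty$ density $\chi$ supported in $(0,1)$, define
\[
\hat f(t)=\frac1J+\Big(1-\frac2J\Big)\int_0^1\sigma\Big(t-\frac uJ\Big)\chi(u)\,du,\qquad0\le t\le1.
\]
By \eqref{budget}, $\int_0^1\hat f\le1/J+(1-2/J)(1+1/J)\le1$. Since $0\le\sigma\le J$, the function $\hat f$ satisfies the conditions of Proposition \ref{trap} with a deterministic $M=O(J^4)$.

The main group is measured at the points of $T_{n,\hat f}$, with a shift independent of that of the pilot group. The restriction of $\hat f$ to $[0,l/J]$ depends only on $z_1,\dots,z_l$, which are known at date $(l-1)/J$. So the design is chronological, pilot measurements being taken first when dates coincide. With $\overline Y_{\rm pilot}$ and $\overline Y_{\rm main}$ denoting the two group averages, the estimator is
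\[
\hat g_n=\frac pm\,T_{\lfloor n/2\rfloor,1}\overline Y_{\rm pilot}+\frac{m-p}m\,T_{n,\hat f}\overline Y_{\rm main}.
\]

\medskip\noindent\textbf{Fourth step: reduction to $\Psi_\alpha(\hat f)$.}
The function $\hat f$ depends only on the pilot curves, and not on the shifts. Given all the curves, the two quadrature errors are therefore independent and centered. In particular the first condition of Proposition \ref{pyth} holds. We apply Proposition \ref{trap} to the pilot group, with $\lfloor n/2\rfloor$ in place of $n$, and to the main group conditionally on the pilot curves. This gives
\[
\frac{12mn^2h}VD_n=O\Big(\frac pm\Big)+\frac{m-p}m\Big(\E\Psi_\alpha(\hat f)+O(J^{4c}\eta_n)\Big)\le\E\Psi_\alpha(\hat f)+o(1).
\]

\medskip\noindent\textbf{Fifth step: the bound on $\E\Psi_\alpha(\hat f)$.}
Fix $g$ and $\varepsilon$ with $A=A(\alpha)$ in the domain of $G$. By Lemma \ref{lemSY} and (C), $\E\hat\alpha_l=\alpha(l/J)+O(1/J)$ for $l\ge1$. By (B), $\Var(\hat\alpha_l)=O(J^2/p)$. Chebyshev's inequality shows that the event
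\[
\Omega_n=\Big\{\max_{1\le l\le J}|\hat\alpha_l-\E\hat\alpha_l|\le1/J\Big\}
\]
fails with probability $O(J^5/p)$. As $\hat f\ge1/J$, its complement contributes $O(J^7/p)=o(1)$ to $\E\Psi_\alpha(\hat f)$.

On $\Omega_n$ we have $\tilde\alpha_l=\alpha(t)+O(1/J)$ for $t\in(I_l\cup I_{l+1})\cap[0,1]$. The only exception is $l=1$ when $\delta=0$, and then $\tilde\alpha_1=J$ and $y_1=O(J^{-2/3})$. Two consequences follow for large $n$. First, for all $l\ge1$,
\begin{equation}\label{envelope}
\alpha(t)w(t)\le\{(1+\gamma)Jy_l\}^3,\qquad t\in(I_l\cup I_{l+1})\cap[0,1].
\end{equation}
Second, the subadditivity of the cube root gives $(1+\gamma)S\le A+O(\gamma^{4/3})$. Since $A>0$ and $\gamma\to0$, this implies $S\le A$. Thus all the $z_l$ are positive and \eqref{tele} applies.

For fixed $u\in(0,1)$, the set of $t$ with $t-u/J\in I_l$ has length $1/J$ and lies in $I_l\cup I_{l+1}$. By Jensen's inequality, \eqref{envelope} and \eqref{tele}, we have on $\Omega_n$
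\begin{align*}
\Big(1-\frac2J\Big)^2\Psi_\alpha(\hat f)&\le\int_0^1\chi(u)\int_0^1\frac{\alpha(t)w(t)}{\sigma^2(t-u/J)}\,dt\,du\\
&\le\frac{\max(\alpha w)}J+(1+\gamma)^3\sum_{l=1}^J\frac{y_l^3}{z_l^2}\le\frac{\max(\alpha w)}J+(1+\gamma)^3G(A).
\end{align*}
Hence $e(P;g,\varepsilon)\le G(A)$. $\Box$

\subsection{Proof of Theorem \ref{ratio}.}
We apply part 2 of Theorem \ref{main} to $H(x)=\rho x^3$ on $[a,b]$, where $b=\kappa^{1/3}a$. The function $G$ equals $\rho a^2x$ on $[0,a]$ and $H$ on $[a,b]$. By the second step above, $L_k(G)$ may be computed over chains with $a\le x_1<\dots<x_r\le b$. For such a chain the sum in \eqref{Lk} is
\[
\frac1{\sqrt\rho}\Big\{1+\sum_{i=2}^r\psi\Big(\log\frac{x_i}{x_{i-1}}\Big)\Big\},\qquad
\psi(u)=\frac{e^u-1}{\sqrt{e^{2u}+e^u+1}}.
\]
With $s=\sinh(u/2)$ we have
\[
\psi(u)=\frac{2s}{\sqrt{3+4s^2}},\qquad\psi'(u)=\frac{3\sqrt{1+s^2}}{(3+4s^2)^{3/2}}.
\]
The derivative is positive and decreases with $s^2$. So $\psi$ is increasing and concave on $[0,\infty)$, with $\psi(0)=0$, $\psi'(0)=1/\sqrt3$ and $\psi(\infty)=1$. For $2\le k<\infty$, Jensen's inequality shows that the geometric chain with $k$ points from $a$ to $b$ is optimal, and
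\[
\sqrt\rho\,L_k(G)=1+(k-1)\,\psi\Big(\frac{\log\kappa}{3(k-1)}\Big).
\]
For $k=1$ the value is $1$. For $k=\infty$ it is the increasing limit $1+\log\kappa/(3\sqrt3)$. The smallest $\rho$ with $L_k(G)\le1$ is the announced one.

Letting $\kappa\to\infty$ gives $\rho_\delta\ge k^2$ for the class of all jump functions. Conversely, if $k<\infty$ and $G(x)=k^2x^3$ on $[0,\infty)$, each term in \eqref{Lk} is at most $1/k$, and part 1 of Theorem \ref{main} applies. $\Box$

\subsection{Proof of Corollary \ref{test}.}
Define $G$ by $G(0)=0$, $G'(x)=\ell(1)^2$ for $x<1$ and $G'(x)=3x^2\ell(x)^2$ for $x>1$. It is convex, and $G(x)\le x^3\ell(x)^2$ for $x\ge1$. Jensen's inequality on each interval of a chain gives $L_\infty(G)\le\int_0^\infty G'(x)^{-1/2}dx$. If the integral in the statement is finite, so is this one, and a multiple of $G$ is attainable.

Conversely, suppose that $H(x)=Cx^3\ell(x)^2$ is attainable. We use the family \eqref{family} with $x_i=2^i$ and $H_i=H(2^i)$ for $1\le i\le r$. Then $s_1=4C\ell(2)^2$, and for $i\ge2$,
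\[
\tfrac74C4^i\ell(2^i)^2\le s_i\le2C4^i\ell(2^i)^2 .
\]
The slopes increase, so Proposition \ref{chron} gives $\sum_{i=2}^r1/\ell(2^i)\le\sqrt{8C}$ for every $r$. As $\ell$ is nondecreasing, the integral converges. $\Box$

\subsection{Proof of Corollary \ref{band}.}
After rescaling the observations we may assume that $A(\alpha_0)=1$. Then $f_0=(\alpha_0w)^{1/3}$ is a density, and $\mathcal B_\kappa\subset\mathcal A_\kappa$ with $a=1$. The upper bounds in parts 1 and 2 follow from Theorem \ref{ratio}. For the lower bounds, let $P$ have a finite worst-case ratio $\rho$ on $\mathcal B_\kappa$.

\medskip\noindent\textbf{Part 1.} Take $x_0=0$ and $1/2=x_1<\dots<x_r=\tau$. Define $v_i$ by $\tau\int_0^{v_i}f_0=x_i$, and let $B_i=[v_{i-1},v_i)$ and $\alpha^{(r)}=\kappa\alpha_0$. For $i<r$, let $\alpha^{(i)}\in\mathcal B_\kappa$ be smooth, equal to $\kappa\alpha_0$ on $[0,v_i]$, and equal to $\alpha_0$ from shortly after $v_i$ on. If the transition is short enough, $A(\alpha^{(i)})$ is close to $x_i+1-x_i/\tau$, and so at most $1+x_i$.

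We may thus take $H_i=\rho(1+x_i)^3$ for $i\ge1$ in Proposition \ref{chron}. The slopes are nondecreasing, because $s_1=27\rho/4$ is the derivative of $\rho(1+x)^3$ at $1/2$. Refining the chain, we obtain
\[
\sqrt\rho\ge\frac1{3\sqrt3}+\int_{1/2}^\tau\frac{dx}{\sqrt3(1+x)}
=\frac{\log(1+\tau)+\frac13-\log\frac32}{\sqrt3}\ge\frac{\log\kappa}{3\sqrt3}-\frac1{20}.
\]

\medskip\noindent\textbf{Part 2.} Take $k$ intervals $B_i$ separated by gaps longer than $\delta$, and smooth $\zeta_i\ge0$ supported in $B_i$ with $A(\zeta_i)=T^i$. Put $\alpha^{(i)}=\alpha_0+\zeta_1+\dots+\zeta_i$ and $H_i=\rho A(\alpha^{(i)})^3$. As $T\to\infty$, both $\Delta_i$ and $A(\alpha^{(i)})$ are equivalent to $T^i$, and $s_i/\rho\sim T^{2i}$. For fixed large $T$ the slopes increase, and the family lies in $\mathcal B_\kappa$ once $\kappa$ is large enough. Proposition \ref{chron} then gives $\sqrt\rho\ge k-\epsilon_T$, where $\epsilon_T\to0$ as $T\to\infty$.

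\medskip\noindent\textbf{Part 3.} Let
\[
\rho^*=\max_{0\le\theta\le1}\frac{1+(\kappa-1)\theta}{(1+(\tau-1)\theta)^3}.
\]
The maximum is reached when $1+(\tau-1)\theta=3(\tau^2+\tau)/\{2(\tau^2+\tau+1)\}$, and it has the announced value.

For $\alpha\in\mathcal B_\kappa$, put $y=(\alpha/\alpha_0)^{1/3}\in[1,\tau]$, and define $\theta$ by $A(\alpha)=\int yf_0=1+(\tau-1)\theta$. By convexity of the cube,
\[
\Psi_\alpha(f_0)=\int y^3f_0\le1+(\kappa-1)\theta\le\rho^*A(\alpha)^3.
\]
Proposition \ref{trap}, applied to $\overline Y$ and to smooth densities uniformly close to $f_0$, gives the upper bound.

For a design that does not depend on the data, $\beta_n$ does not depend on $\alpha$. Cut $[0,1]$ into $N$ intervals of equal $f_0$-mass, and pass to a subsequence along which $\beta_n$ converges on each of them. For $0<i<N$, let $B$ be the union of the $i$ intervals with the smallest limits. Then $\beta=\lim\beta_n(B)\le\theta$, where $\theta=i/N$. Apply Proposition \ref{local} to $B$ and its complement, with smooth $\alpha\in\mathcal B_\kappa$ converging almost everywhere to $\kappa\alpha_0$ on $B$ and to $\alpha_0$ elsewhere. We get
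\[
\rho\,(1+(\tau-1)\theta)^3\ge\frac{\kappa\theta^3}{\beta^2}+\frac{(1-\theta)^3}{(1-\beta)^2}\ge\kappa\theta+1-\theta,
\]
since the middle expression decreases in $\beta$ on $(0,\theta]$. As $\theta$ is any rational number in $(0,1)$, we conclude that $\rho\ge\rho^*$. $\Box$

\section*{Appendix}
The following consequences of the Sacks--Ylvisaker conditions are standard. We prove them for completeness.

\begin{lemma}\label{lemSY}
Under (A), the function $\alpha$ is Lipschitz and nonnegative, and
\[
\E(\varepsilon(t)-\varepsilon(s))^2=\alpha(t)(t-s)+O((t-s)^2)\qquad\text{uniformly in }s<t.
\]
Moreover, for every complex Lipschitz function $v$ with $v(0)=v(1)=0$,
\[
\E\Big|\int_0^1v'\varepsilon\Big|^2=\int_0^1\alpha|v|^2+\int_0^1\!\!\int_0^1R^{(1,1)}(t,s)v(t)\overline{v(s)}\,dt\,ds .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lemSY}.}
The function $R^{(0,1)}$ has a bounded gradient on each of the triangles $s<t$ and $s>t$. It therefore has a Lipschitz extension to each closed triangle, and $\alpha$ is Lipschitz. The identity
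\[
\E(\varepsilon(t)-\varepsilon(s))^2=\int_s^t\{R^{(0,1)}(t,u)-R^{(0,1)}(s,u)\}\,du
\]
gives the expansion, and hence $\alpha\ge0$. An integration by parts in $s$ gives
\[
\E\Big|\int_0^1v'\varepsilon\Big|^2=-\int_0^1\!\!\int_0^1R^{(0,1)}(t,s)v'(t)\overline{v(s)}\,dt\,ds.
\]
For $0<s<1$ and $t\ne s$,
\[
R^{(0,1)}(t,s)=R^{(0,1)}(0,s)+\alpha(s)1_{\{s<t\}}+\int_0^tR^{(1,1)}(u,s)\,du .
\]
We substitute this expression and integrate in $t$, using $\int_u^1v'=-v(u)$ and $v(0)=0$. $\Box$

\end{document}
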